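\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pv}{\mathrm{pv}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Coverage for\\[.15cm] Robust Simulation Based Inference}\\
\vspace{.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Robust simulation based inference gives confidence sets for the best fitting
parameter of a model that may be wrong. The sets are found by smoothing the
p-values of tests of relative fit. Tomaselli, Ventura and Wasserman stated a
rate for the coverage error, but their argument does not treat the smoothing
step. This paper gives a short and complete proof, using only Taylor's theorem
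and Markov's inequality. The idea is that smoothing does no more harm than a
small random change in the level of the test. The bound is two-sided, holds in
finite samples, and covers every dimension and every degree of smoothness.
Read literally, the original statement is false. We make its implicit
conditions explicit and give examples of what goes wrong without them.
}
\end{quote}

\tableofcontents

\section{Introduction}

Simulation based inference (SBI) replaces calculations with a model by draws
from it. If the model $\{p_\theta:\theta\in\Theta\}$,
$\Theta\subset\mathbb{R}^d$, does not contain the true density $p$, then no
parameter value is true. One aims instead at a {\em projection parameter}
$\theta^*$, a minimizer of some discrepancy $\rho(p_\theta,p)$.

\citet{tvw}, hereafter TVW, build a confidence set $\hat C$ for $\theta^*$.
They use $n$ observations to test $N$ random parameter values, smooth the
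p-values with bandwidth $h$, and threshold at $\alpha$. Their main result is
their Theorem 3. It assumes that the test statistic at $\theta^*$ converges to
$N(0,\sigma^2)$, that the p-value function is H\"older$(\beta)$, and that
$h\asymp N^{-1/(2\beta+d)}$. Its conclusion is
\begin{equation}\label{eq::claim}
\P(\theta^*\in\hat C)=1-\alpha+O_P(n^{-1/2})+O_P\bigl(N^{-\beta/(2\beta+d)}\bigr).
\end{equation}

These hypotheses alone do not imply (\ref{eq::claim}), so we first say exactly
what we prove. TVW leave the kernel and the sampling distribution of the
parameters unspecified, and we put standard conditions on them. We then show,
for every $\sigma>0$, that
$$
\bigl|\P(\theta^*\in\hat C)-\Phi(z_\alpha/\sigma)\bigr|
\le \delta_n+C(1+L)N^{-\beta/(2\beta+d)}.
$$
Here $z_\alpha=\Phi^{-1}(1-\alpha)$, $L$ is the H\"older constant, and
$\delta_n$ is the error in the assumed Normal approximation. This is
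(\ref{eq::claim}) when the statistic is studentized ($\sigma=1$), the Normal
approximation has the Berry--Esseen rate, and $L$ is bounded. If any of these
three qualifications is dropped, or the kernel is left unrestricted, then
(\ref{eq::claim}) can fail.

Inverting tests of relative fit is the method of \citet{park} and
\citet{takatsu}, who prove that the unsmoothed set is valid. The argument in
Appendix B of TVW is of the same kind. It gives a one-sided limit for the
unsmoothed set, and $N$, $h$ and $\beta$ do not appear in it. For correct
models, \citet{dalmasso} show that calibration by regression is consistent, and
\citet{masserano} bound the size error given a rate for the regression.
\citet{zhao} studies critical values that are maximized over a nuisance
parameter with a finite simulation budget. We know of no earlier complete proof
of (\ref{eq::claim}).

The closest complete argument is in classification. \citet[Lemma 3.1 and
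Theorem 3.2]{audibert} analyze a thresholded regression estimator by proving an
exponential inequality for it and summing over dyadic shells around the
threshold. To follow that route here, one needs concentration bounds for both
the numerator and the random denominator of the smoother, and then the sum over
shells. Our proof needs none of these steps. It also avoids moment bounds for
ratios, such as those of \citet{doukhan} for nonnegative weights.

\medskip

{\bf Our Contributions.} We add three things.

(1) We give a lemma, proved in a few lines, that turns two second moments into
a coverage bound with no loss in the rate. The weights may be negative and the
denominator may vanish (Section~\ref{sec::coverage}).

(2) We deduce the coverage theorem for the smoothed set, for all $\beta$, $d$
and $\sigma$ (Section~\ref{sec::coverage}).

(3) We show by example that the original statement needs the qualifications
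above (Section~\ref{sec::examples}).

\medskip

We start by describing the confidence set in Section~\ref{sec::setup}.

\section{Relative Fit Confidence Sets}\label{sec::setup}

The data consist of two independent halves $\D_0$ and $\D_1$ of size $n$. A
pilot estimator $\hat\theta$ is computed from $\D_0$. All probabilities below
are conditional on $\D_0$, so $\hat\theta$ is fixed. Let
$$
\Delta(\theta)=\rho(p_\theta,p)-\rho(p_{\hat\theta},p),
\qquad T(\theta)=\hat\Delta(\theta)/s(\theta),
$$
where $\hat\Delta(\theta)$ estimates $\Delta(\theta)$ from $\D_1$ and simulated
samples, and $s(\theta)$ is its standard error. We set $0/0=0$. Note that
$\Delta(\theta^*)\le0$. For a kernel $K$, write $K_h(x)=h^{-d}K(x/h)$.
Algorithm~\ref{alg::cs} gives the procedure.\footnote{We drop a stray minus
sign in TVW's definition of $Z_j$. Their condition (14) has a factor $\sqrt n$.
As in their proof, we read $s$ in that condition as $\sqrt n$ times the
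standard error, so that it says $T(\theta^*)\rightsquigarrow N(0,\sigma^2)$.}

\begin{algorithm}[h]
\caption{The smoothed confidence set of TVW}\label{alg::cs}
\begin{enumerate}
\item Sample $\theta_1,\ldots,\theta_N$ iid from a density $\pi$ on $\Theta$,
independently of the data.
\item Compute the p-values $Z_j=\Phi(-T(\theta_j))$.
\item Form $\hat\pv(\theta)=\sum_jZ_jK_h(\theta_j-\theta)/\sum_jK_h(\theta_j-\theta)$,
taken to be $0$ if the denominator is $0$.
\item Output $\hat C=\{\theta:\hat\pv(\theta)\ge\alpha\}$.
\end{enumerate}
\end{algorithm}

\paragraph{The p-value Function.}
Let $\D$ consist of $\D_1$ and all random numbers that are shared by the $N$
simulations. Any other random numbers are drawn independently for each $j$. The
function being estimated is
$$
\pv(\theta)=\E[\Phi(-T(\theta))\mid\D].
$$
We use only the following facts. The $\theta_j$ are independent of $\D$. Given
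$\D$, the pairs $(\theta_j,Z_j)$ are iid, with $0\le Z_j\le1$ and
$\E[Z_j\mid\theta_j,\D]=\pv(\theta_j)$.

\paragraph{The Normal Approximation.}
Fix $\sigma>0$ and define
\begin{equation}\label{eq::delta}
S=-\Phi^{-1}(\pv(\theta^*)),\qquad
\delta_n=\sup_t\bigl|\P(S\le t)-\Phi(t/\sigma)\bigr|.
\end{equation}
The basic case is that all random numbers are shared, as when every simulated
sample is a transformation of one base sample. Then
$\pv(\theta)=\Phi(-T(\theta))$ is the p-value of the test and $S=T(\theta^*)$.
By P\'olya's theorem, TVW's central limit assumption is then equivalent to
$\delta_n\to0$. Section~\ref{sec::fresh} describes $S$ when the simulations are
independent.

\section{Coverage for Misspecified Models}\label{sec::coverage}

Fix $\alpha\in(0,1)$. Coverage depends only on which side of $\alpha$ the
number $\hat\pv(\theta^*)$ falls. So we do not have to control the size of a
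ratio, and the following lemma is enough. Appendix~\ref{app::proofs} contains
the proofs.

\begin{lemma}\label{lemma::level}
Let $U\in[0,1]$, $A$, $B$ and $\hat U$ be random variables with
$\hat U=U+A/B$ whenever $B\ne0$. Suppose that $R=|A|+|B-1|$ satisfies
$\E[R^2\mid U]\le r^2$ for a constant $r>0$. Let $\xi$ be independent of $U$,
with $\P(\xi\ge t)=t^{-2}$ for $t\ge1$. Then
$$
\P(\hat U<\alpha)\le\P(U\le\alpha+r\xi),\qquad
\P(\hat U\ge\alpha)\le\P(U\ge\alpha-r\xi).
$$
\end{lemma}

Since $\E\xi=2$, replacing a uniform p-value $U$ by $\hat U$ changes the size
of the test by at most $2r$. The usual split on $|U-\alpha|\le\epsilon$ gives a
bound of order $\epsilon+r^2/\epsilon^2$, which is at best $r^{2/3}$.

The ingredients are old. Clearing the denominator of a ratio goes back to
\citet{fieller}. Comparing the estimation error with the distance to the
threshold is the margin argument used by \citet{audibert}, and the mean of
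$\xi$ takes the place of their sum over shells. For p-values compared with
independent random levels, see \citet{ramdas}.

We make two assumptions.

\medskip

{\bf (A1) Smoothness.} There are constants $\beta>0$ and $L$ such that, almost
surely,
$$
|\pv(\theta)-\pv(\theta^*)-q(\theta-\theta^*)|\le L\|\theta-\theta^*\|^\beta
\quad\text{for all }\theta\in\Theta,
$$
where $q$ is a polynomial of degree less than $\beta$. Its coefficients may
depend on $\D$ and are at most $L$ in absolute value.

\medskip

{\bf (A2) The smoother.} The kernel satisfies $\int K^2<\infty$,
$\int(1+\|u\|^\beta)|K(u)|\,du<\infty$, and $\int u^\nu K(u)\,du=0$ for all
multi-indices with $1\le|\nu|<\beta$. The density $\pi$, extended by $0$
outside $\Theta$, is bounded. If $\beta>1$, it is H\"older$(\beta-1)$ near
$\theta^*$. Finally, $\mu_h=\E K_h(\theta_1-\theta^*)\ge c>0$ for all
$h\le h_0$.

\medskip

Assumption (A1) is TVW's H\"older condition, imposed only at $\theta^*$. Since
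$0\le\pv\le1$, it follows from Taylor's theorem if $\pv$ has bounded H\"older
norm on a ball around $\theta^*$. The last part of (A2) holds if $\int K=1$ and
$\pi$ is continuous and positive at $\theta^*$. The Gaussian kernel is allowed
for $\beta\le2$. The model need not be regular, and $\theta^*$ need not be
unique.

\begin{theorem}\label{thm::main}
Assume (A1) and (A2). There is a constant $C$, depending only on
$\alpha,\sigma,\beta,K,\pi,\theta^*$ and $c$, such that for all $n$, $N$ and
$h\le h_0$,
\begin{equation}\label{eq::main}
\bigl|\P(\theta^*\in\hat C)-\Phi(z_\alpha/\sigma)\bigr|
\le\delta_n+C\Bigl(Lh^\beta+\frac1{\sqrt{Nh^d}}\Bigr).
\end{equation}
In particular, if $\sigma=1$, $\delta_n=O_P(n^{-1/2})$, $L=O_P(1)$ and
$h\asymp N^{-1/(2\beta+d)}$, then
$$
\P(\theta^*\in\hat C)=1-\alpha+O_P(n^{-1/2})+O_P\bigl(N^{-\beta/(2\beta+d)}\bigr).
$$
If we know only that $\P(S\ge t)\le1-\Phi(t)+\delta$ for all $t$, then still
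\begin{equation}\label{eq::onesided}
\P(\theta^*\in\hat C)\ge1-\alpha-\delta-C\Bigl(Lh^\beta+\frac1{\sqrt{Nh^d}}\Bigr).
\end{equation}
\end{theorem}

The symbol $O_P$ refers to $\D_0$, on which $\delta_n$ and $L$ may depend.

The bound (\ref{eq::onesided}) is the one to use when $\Delta(\theta^*)$ is not
negligible. With shared random numbers,
$S\ge(\hat\Delta(\theta^*)-\Delta(\theta^*))/s(\theta^*)$, so we may take
$\delta$ to be the Kolmogorov distance between this centered statistic and
$N(0,1)$. This comparison is the whole of the argument printed by TVW.

\medskip

{\bf Remark:}
{\em The rate $n^{-1/2}$ comes from third moments. Suppose that the random
numbers are shared, that $\hat\Delta(\theta^*)$ is the average of iid variables
$X_1,\ldots,X_n$ with variance $v^2>0$, and that
$s^2(\theta^*)=n^{-2}\sum_i(X_i-\overline X)^2$. \citet{bentkus} show that the
Kolmogorov distance between $(\overline X-\E X_1)/s(\theta^*)$ and $N(0,1)$ is
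at most an absolute constant times $\E|X_1-\E X_1|^3/(v^3\sqrt n)$. This bounds
$\delta_n$, with $\sigma=1$, if $\E X_1=0$. It is a valid $\delta$ if
$\E X_1\le0$. The proof of Theorem~\ref{thm::main} does not use this result.}

\medskip

{\bf Remark:}
{\em The constant in (A1) may also depend on $\D$. In that case the same proof
gives (\ref{eq::main}) and (\ref{eq::onesided}) with $L$ replaced by any
constant upper bound on $\E[L^2\mid\pv(\theta^*)]^{1/2}$.}

\section{Examples}\label{sec::examples}

We now show why (\ref{eq::claim}) has to be qualified.
Section~\ref{sec::fresh} concerns $\sigma$. Section~\ref{sec::gauss} concerns
$\delta_n$, $L$ and the kernel.

\subsection{The Limiting Variance -- Independent Simulations}\label{sec::fresh}

For $\alpha\ne1/2$, the limit $\Phi(z_\alpha/\sigma)$ in (\ref{eq::main})
equals $1-\alpha$ only if $\sigma=1$. Other values of $\sigma$ arise even when
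$T(\theta^*)$ is correctly studentized. If each $\theta_j$ gets its own
simulated sample, then $\pv(\theta^*)$ is an average of p-values, and such
averages need not be uniform \citep{meng}. In the next lemma, $\tau^2$ is the
fraction of the variance that is due to these samples.

\begin{lemma}\label{lemma::fresh}
Let $T(\theta^*)=X_n+V_n+o_P(1)$, where $X_n$ is a function of $\D$ and $V_n$
is independent of $\D$. Suppose that $X_n\rightsquigarrow N(0,1-\tau^2)$ and
$V_n\rightsquigarrow N(0,\tau^2)$ with $0\le\tau<1$. Then $\delta_n\to0$ for
$\sigma^2=(1-\tau^2)/(1+\tau^2)$.
\end{lemma}

So for $\tau>0$ and $\alpha<1/2$, Theorem~\ref{thm::main} shows that $\hat C$
is strictly conservative in the limit, and it gives the limiting coverage. We
do not claim a rate for $\delta_n$ in this setting.

\subsection{The Error Terms -- A Gaussian Location Model}\label{sec::gauss}

Let the observations $Y_i$ be $N(0,1)$. Let $\Theta$ be the union of the
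intervals $I_k=[3k-1,3k+1]$, $k\ge0$. The model is $N(m(\theta),1)$, where
$$
m(\theta)=1+2a\theta^2\ \text{ on }I_0,\qquad
m(\theta)=-1-2b_k\ \text{ on }I_k,\ k\ge1,
$$
and $a,b_k\ge0$. The discrepancy is $m(\theta)^2/2$. This is the
Kullback--Leibler divergence, and also half the squared kernel distance for the
linear kernel. It is minimized at $\theta^*=0$.

We estimate the discrepancy, up to an additive constant, by the average of
$(Y_i-m(\theta))^2/2$ over $\D_1$. We take $\hat\theta=3n$ and use the exact
standard error $s(\theta)=|m(\theta)-m(\hat\theta)|/\sqrt n$. Then $T$ is
constant on each $I_k$ with $k\ge1$, and on $I_0$
\begin{equation}\label{eq::example}
T(\theta)=X+\sqrt n\,(a\theta^2-b_n),\qquad X=-\sqrt n\,\overline Y\sim N(0,1).
\end{equation}
Let $K$ be the uniform density on $[-1,1]$ and let $h=N^{-1/(2\beta+1)}$. Let
$\pi$ be bounded, positive on $\Theta$, and constant on $I_0$.

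\begin{lemma}\label{lemma::examples}
In each of the following cases $T(\theta^*)\rightsquigarrow N(0,1)$ and $\pv$
is H\"older$(\beta)$, but (\ref{eq::claim}) fails.

(a) (No rate in the central limit theorem.) Let $a=0$, $b_k=k^{-3/4}$ and
$h^\beta\le n^{-1/2}$. Then (A1) holds with $L=1$, and the coverage exceeds
$1-\alpha$ by an amount of order $n^{-1/4}$.

(b) (No bound on the H\"older constant.) Let $a=1$ and $b_k=0$. Then
$\delta_n=0$, and the coverage tends to $0$ if $N\to\infty$ slowly enough
with $n$.

(c) (A kernel of low order.) Let $a=n^{-1/2}$, $b_k=0$, $\beta>2$ and $n\ge N$.
Then $\delta_n=0$ and $L$ is bounded, but the coverage is at most
$1-\alpha-c'h^2$ for some $c'>0$ and all large $N$.
\end{lemma}

In (a) and (b) the model is fixed. In (c) it changes with $n$, but $\pv$ stays
in a fixed H\"older ball.

\section{Conclusion}

We proved the coverage theorem for smoothed relative fit confidence sets from
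one deterministic inequality and a bias and variance calculation. The Normal
approximation error enters with coefficient one, and the smoothing error has no
logarithmic factor.

The bound also shows a cost that (\ref{eq::claim}) hides. The p-value function
becomes steeper as the tests gain power, so $L$ will usually grow with $n$.
The number of simulations has to allow for this, as
Lemma~\ref{lemma::examples}(b) shows. Bounds on $L$ for particular
discrepancies would turn (\ref{eq::main}) into a rule for choosing $N$ and $h$.

\appendix

\section{Proofs}\label{app::proofs}

The first two proofs establish the coverage theorem. The last two are needed
only for the examples.

\paragraph{Proof of Lemma~\ref{lemma::level}.}
Suppose that $\alpha$ lies in the closed interval between $U$ and $\hat U$.
Then $|U-\alpha|\,|B|\le|A|$, and this is true also when $B=0$. Since
$|U-\alpha|\le1$,
$$
|U-\alpha|\le|U-\alpha|\bigl(|B|+|1-B|\bigr)\le|A|+|1-B|=R.
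$$
Hence $\hat U<\alpha$ implies $R\ge U-\alpha$, because either $U<\alpha$ or the
display applies. In the same way, $\hat U\ge\alpha$ implies $R\ge\alpha-U$.

For every real $t$ we have $\P(R\ge t\mid U)\le\P(r\xi\ge t)$. Indeed, the
right side is $1$ for $t\le r$, and for $t>r$ this is Markov's inequality for
$R^2$. Take $t=U-\alpha$ and $t=\alpha-U$, and average over $U$. $\Box$

\paragraph{Proof of Theorem~\ref{thm::main}.}
We apply Lemma~\ref{lemma::level} to $U=\pv(\theta^*)$ and
$\hat U=\hat\pv(\theta^*)$, with
$$
W_j=\frac{K_h(\theta_j-\theta^*)}{\mu_h},\qquad
A=\frac1N\sum_jW_j(Z_j-U),\qquad B=\frac1N\sum_jW_j.
$$
Given $\D$, both $A$ and $B$ are iid averages, and their moments come from the
textbook kernel calculation \citep[Section 1.2]{tsybakov}. The constants in
$O(\cdot)$ below depend only on $\beta,K,\pi,\theta^*$ and $c$.

{\em Variance.} We have $\E[B\mid\D]=1$. Since $|Z_j-U|\le1$, the conditional
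variances of $A$ and $B$ are both at most
$$
\frac{\E W_1^2}{N}\le\frac{\|\pi\|_\infty\int K^2}{c^2Nh^d}.
$$

{\em Bias.} By (A1),
$$
\mu_h\,\E[A\mid\D]=\E\bigl[K_h(\theta_1-\theta^*)(\pv(\theta_1)-U)\mid\D\bigr]
=\int K_h(x)\,q(x)\,\pi(\theta^*+x)\,dx+O(Lh^\beta).
$$
Setting $\theta=\theta^*$ in (A1) shows that $q(0)=0$. So each monomial $x^\nu$
of $q$ has $1\le|\nu|<\beta$, and there are none if $\beta\le1$. For such a
$\nu$, Taylor's theorem writes $\pi(\theta^*+x)$ as a polynomial of degree less
than $\beta-|\nu|$ plus $O(\|x\|^{\beta-|\nu|})$. This holds for all $x$ because
$\pi$ is bounded. Against $K_h(x)x^\nu$, the polynomial integrates to $0$ and
the remainder to $O(h^\beta)$. Thus $\E[A\mid\D]=O(Lh^\beta)$.

Since $U$ is a function of $\D$, the lemma now applies with
$r=O\bigl(Lh^\beta+(Nh^d)^{-1/2}\bigr)$.

{\em Coverage.} Let $F$ be the cdf of $\Phi(\sigma G)$, where $G\sim N(0,1)$.
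Then $1-F(\alpha)=\Phi(z_\alpha/\sigma)$. As $F$ is bounded and is
differentiable at $\alpha$, there is an $M=M(\alpha,\sigma)$ with
$|F(u)-F(\alpha)|\le M|u-\alpha|$ for all real $u$. By (\ref{eq::delta}) and the
continuity of $F$, both $\P(U\le u)$ and $\P(U<u)$ are within $\delta_n$ of
$F(u)$. The lemma and $\E\xi=2$ give
\begin{align*}
\P(\theta^*\notin\hat C)&\le\E F(\alpha+r\xi)+\delta_n\le F(\alpha)+2Mr+\delta_n,\\
\P(\theta^*\in\hat C)&\le1-\E F(\alpha-r\xi)+\delta_n\le1-F(\alpha)+2Mr+\delta_n.
\end{align*}
Together these are (\ref{eq::main}). If $h\asymp N^{-1/(2\beta+d)}$, then
$h^\beta$ and $(Nh^d)^{-1/2}$ are both of order $N^{-\beta/(2\beta+d)}$.
Finally, the one-sided hypothesis gives $\P(U\le u)\le u+\delta$ for $u>0$. Then
$\P(\theta^*\notin\hat C)\le\alpha+2r+\delta$, which is (\ref{eq::onesided}).
$\Box$

\paragraph{Proof of Lemma~\ref{lemma::fresh}.}
Since $\Phi$ is bounded and Lipschitz,
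$\E|\Phi(-T(\theta^*))-\Phi(-X_n-V_n)|\to0$. Conditioning on $\D$ gives
$\pv(\theta^*)=g_n(X_n)+o_P(1)$, where
$$
g_n(x)=\E\,\Phi(-x-V_n)=\P(G+V_n\le-x)
$$
and $G\sim N(0,1)$ is independent of $V_n$. By P\'olya's theorem,
$g_n(x)\to\Phi(-x/\sqrt{1+\tau^2})$ uniformly in $x$. Hence
$\pv(\theta^*)\rightsquigarrow\Phi(\sigma G)$, so
$S\rightsquigarrow N(0,\sigma^2)$ and $\delta_n\to0$. $\Box$

\paragraph{Proof of Lemma~\ref{lemma::examples}.}
The claims about $T(\theta^*)$ and about smoothness follow from
(\ref{eq::example}), because $\Phi$ has bounded derivatives of all orders and
the intervals $I_k$ are at distance at least $1$ from each other. Note that
$\hat\pv(0)$ is the average of the $Z_j$ with $|\theta_j|\le h$, and is $0$ if
there are none.

(a) All these $Z_j$ equal $\Phi(n^{-1/4}-X)$. So the coverage is
$$
\Phi(z_\alpha+n^{-1/4})\bigl[1-(1-2h\pi(0))^N\bigr].
$$
Also $(1-2h\pi(0))^N\le e^{-2\pi(0)Nh}=O((Nh)^{-1/2})=O(n^{-1/2})$. The
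coverage is therefore $1-\alpha+\Phi'(z_\alpha)n^{-1/4}+O(n^{-1/2})$.

(b) Fix $N$. Almost surely no $\theta_j$ is $0$. So
$\hat\pv(0)\le\max_j\Phi(-X-\sqrt n\,\theta_j^2)\to0$ in probability as
$n\to\infty$, and the coverage tends to $0$. By a diagonal argument, this
remains true if $N\to\infty$ slowly enough.

(c) Here $Z_j=\Phi(-X-\theta_j^2)\le\Phi(-X)$ for $|\theta_j|\le h$, so
$X>z_\alpha$ implies $0\notin\hat C$. Let $E$ be the event that
$\{h/2\le|\theta|\le h\}$ contains at least as many $\theta_j$ as
$\{|\theta|<h/2\}$. It is independent of $X$, and $\P(E)\ge1/2$ by symmetry. If
$E$ occurs and $X>z_\alpha-h^2/16$, then
$$
\hat\pv(0)\le\frac{\Phi(-X)+\Phi(-X-h^2/4)}2
\le\alpha-\frac{\Phi'(z_\alpha)h^2}{16}+O(h^4),
$$
which is less than $\alpha$ for small $h$. Therefore
$$
\P(0\notin\hat C)\ge\alpha+\tfrac12\P\bigl(z_\alpha-h^2/16<X\le z_\alpha\bigr)
\ge\alpha+c'h^2.
$$
This contradicts (\ref{eq::claim}), since
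$n^{-1/2}\le N^{-\beta/(2\beta+1)}=h^\beta=o(h^2)$. $\Box$

\end{document}
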